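# Gaussian Regression with Noisy Features: Sharp Minimax Exponents in High Dimensions for Every Well-Conditioned Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Gaussian linear regression with $n/p\to\zeta\in(0,\infty)$, unknown feature covariance, and features observed through white Gaussian noise of known variance $\sigma_e^2\ge0$. The covariance of the noisy features has its eigenvalues in a known interval $[a,b]$ with $a>\sigma_e^2$. The target norm and the response noise variance are bounded, and no sparsity is assumed. For every limiting eigenvalue distribution $H$, we determine the exponent of the local minimax mean square error for one coefficient, for the signal energy, and for the noise variance. The exponent is the probability that a planar Brownian motion started at $\sigma_e^2$ reaches the set $\{\omega:\int c^2|c-\omega|^{-2}dH(c)<\zeta\}$ before it hits $[a,b]$. One estimator attains all these exponents without knowing $H$. When the exponent is below one, it also gives the size at which a coefficient becomes detectable. Treating general spectra is necessary even for the worst case: in an explicit range with $n>p$, no white spectrum, with or without spikes, is least favorable.

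**Keywords:** noisy features; errors in variables; minimax rate; harmonic measure; probability of false alarm

**MSC:** 62J05; 62C20; 60B20; 30C85

## 1. Introduction

### 1.1. Notations and Definitions

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb C^+$ for the upper half-plane, TV for total variation distance, and $\lesssim$ for inequality up to a factor independent of $n$. The Cauchy transform of a measure $\nu$ is $\int(c-\omega)^{-1}d\nu(c)$.

Fix $0\le\sigma_e^2<a<b$ and put $\mathcal I=[a,b]$. Let $\mathcal P$ be the compact space of probability measures on $\mathcal I$ with the weak topology. Two definitions are used throughout.

- The **stability function** of $H\in\mathcal P$ at aspect ratio $\zeta$ is
$$J_{H,\zeta}(\omega)=\frac1\zeta\int\frac{c^2}{|c-\omega|^2}\,dH(c)\in(0,\infty],\qquad\omega\in\mathbb C.$$
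- Let $B_t$ be a planar Brownian motion started at $\sigma_e^2$, and let $T$ be its hitting time of $\mathcal I$. The **exponent** of $H$ is the harmonic measure
$$\alpha(H,\zeta)=\mathbb P\big(J_{H,\zeta}(B_t)<1\text{ for some }t<T\big).\tag{1}$$

We omit $\zeta$ when it is fixed.

### 1.2. Motivation

Alrashdi, Alazmi and Alrasheedi [1] computed the limiting performance of penalized, box-constrained least squares with noisy features, including its probabilities of false alarm and misdetection. To tune the method from their formulas, one must first estimate the signal energy and the noise variance. Their theory assumes white features, whereas their gene expression experiments add noise to correlated features whose covariance is unknown.

This difference matters. White feature noise merely shrinks the regression vector when the features are white. When they are correlated, it mixes the coefficients, and undoing the mixing requires the inverse of a covariance matrix that cannot be estimated consistently. We ask how well any method can then detect a coefficient or estimate the two tuning quantities, and how the answer depends on the spectrum of the data.

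### 1.3. Summary of Contributions and Related Work

Under the Gaussian, well-conditioned model of Section 2, we prove the following.

- Theorem 1 gives the exact local minimax exponent at every spectrum, together with an estimator that adapts to the spectrum.
- Theorem 2 gives the corresponding detection boundary when the exponent is below one. Box constraints on the other coefficients do not move it.
- Section 4 gives closed forms for two families of spectra. Section 5 shows that, in an explicit range, spiked covariances cannot yield the worst-case exponent.

Much of the literature on high-dimensional noisy features assumes sparsity [2–4]. The recent work [5] treats minimax prediction, which is a different target. For error-free features with unknown covariance, Verzelen and Gassiat [6] proved impossibility results when $p$ is polynomially larger than $n$. Kong and Valiant [7] obtained sample complexities for the noise variance through polynomial approximation. Chen, Liu and Mukherjee [8] obtained $\sqrt n$ rates when the covariance is known or the sample covariance is invertible.

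The closest work is that of Lu [9], who found a closed-form minimax exponent for linear functionals in the dense proportional model with error-free features. We claim no novelty for the worst case at $\sigma_e=0$. Our contribution is the exponent at each spectrum, with or without feature noise, and the lower-bound method behind it.

Several ingredients are borrowed. Estimation through the Marchenko–Pastur equation follows [10,11], and we continue analytically using the two-constants theorem [12]. The set $\{J>1\}$ is the analogue of a domain of Biane [13]. The eigenvector overlap formula is due to Ledoit and Péché [14], and we use the entrywise version of Lin and Pan [15]. Lemma A1 draws on the decorrelating effect of random signs [17] and on second-order concentration [18].

## 2. Problem Setup

### 2.1. Dataset Model

We observe $\widehat{\mathbf X}\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$, where
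$$\mathbf y=\mathbf X\boldsymbol\theta_0+\boldsymbol\epsilon,\qquad\widehat{\mathbf X}=\mathbf X+\mathbf E.$$
The rows of $\mathbf X$ are i.i.d. $\mathsf N(\mathbf 0,\boldsymbol\Sigma)$, the entries of $\mathbf E$ are i.i.d. $\mathsf N(0,\sigma_e^2)$, and $\boldsymbol\epsilon\sim\mathsf N(\mathbf 0,\sigma_\epsilon^2\mathbf I)$. The three are independent. The scaling of [1] is obtained by dividing the features by $\sqrt p$ and multiplying $\boldsymbol\theta_0$ by $\sqrt p$.

Put $\mathbf C=\boldsymbol\Sigma+\sigma_e^2\mathbf I$, and let $H_{\mathbf C}$ be its eigenvalue distribution. Gaussian conditioning gives
$$\mathbf y=\widehat{\mathbf X}\boldsymbol\beta+\tau\boldsymbol\xi,\qquad\boldsymbol\beta=\mathbf C^{-1}\boldsymbol\Sigma\boldsymbol\theta_0,\qquad\tau^2=\sigma_\epsilon^2+\sigma_e^2\boldsymbol\beta^\top\boldsymbol\theta_0,\tag{2}$$
where $\boldsymbol\xi$ is standard Gaussian and independent of $\widehat{\mathbf X}$.

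### 2.2. Main Assumptions

- The constants $\sigma_e^2,a,b$ are known.
- The unknown triple $(\boldsymbol\Sigma,\boldsymbol\theta_0,\sigma_\epsilon)$ is *admissible*: the eigenvalues of $\mathbf C$ lie in $\mathcal I$, $\|\boldsymbol\theta_0\|\le1$, and $\sigma_\epsilon\le1$.
- The dimensions grow with $\zeta_n:=n/p\to\zeta\in(0,\infty)$.

### 2.3. The Continuation Estimator

Define
$$g_1(\omega)=\mathbf e_1^\top(\mathbf C-\omega)^{-1}\boldsymbol\Sigma\boldsymbol\theta_0,\qquad g_2(\omega)=\boldsymbol\theta_0^\top\boldsymbol\Sigma(\mathbf C-\omega)^{-1}\boldsymbol\Sigma\boldsymbol\theta_0.$$
Our three targets are
$$\theta_{0,1}=g_1(\sigma_e^2),\qquad\|\boldsymbol\theta_0\|^2=g_2'(\sigma_e^2),\qquad\sigma_\epsilon^2=\mathbb Ey_1^2-g_2(\sigma_e^2).\tag{3}$$
Both functions lie in the compact convex set $\mathcal G$ of Cauchy transforms of real signed measures on $\mathcal I$ with total variation at most $b+b^2$.

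Let $\mathbf S=\widehat{\mathbf X}^\top\widehat{\mathbf X}/n$ and $\widetilde{\mathbf S}=\widehat{\mathbf X}\widehat{\mathbf X}^\top/n$. For $z\in\mathbb C^+$, put $\widehat m(z)=n^{-1}\operatorname{tr}(\widetilde{\mathbf S}-z)^{-1}$, $\widehat\omega=-1/\widehat m$, and
$$\widehat g_1(z)=\frac{\mathbf e_1^\top(\mathbf S-z)^{-1}\widehat{\mathbf X}^\top\mathbf y}n,\qquad\widehat g_2(z)=\frac{\|\mathbf y\|^2+\widehat\omega(z)\,\mathbf y^\top(\widetilde{\mathbf S}-z)^{-1}\mathbf y}n.$$
Let $\phi(z)=\operatorname{Im}z/(1+|z|^2)$, and let $K_0$ be the absolute constant fixed in Appendix A.3. With $dA$ denoting area, solve the convex programs
$$\widetilde g_l\in\arg\min_{g\in\mathcal G}\int_{\mathbb C^+}\big|\widehat g_l(z)-g(\widehat\omega(z))\big|^2\phi(z)^{K_0}\,dA(z),\qquad l=1,2.\tag{4}$$
The *continuation estimator* substitutes $\widetilde g_l$ for $g_l$ and $\|\mathbf y\|^2/n$ for $\mathbb Ey_1^2$ in (3).

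## 3. Sharp Asymptotics

### 3.1. Measures of Performance

Let $\mathcal U\subset\mathcal P$ be nonempty and open, and put $\alpha(\mathcal U)=\inf_{H\in\mathcal U}\alpha(H)$. All suprema below run over admissible triples with $H_{\mathbf C}\in\mathcal U$.

- **Minimax risk.** For a target $\psi$, let $\mathsf R_n(\psi,\mathcal U)=\inf_{\widehat\psi}\sup\mathbb E(\widehat\psi-\psi)^2$, where the infimum is over all estimators.
- **False alarm and misdetection.** For a test, $\mathsf P_{\rm FA}$ is the supremum of its rejection probability when $\theta_{0,1}=0$. Likewise, $\mathsf P_{\rm MD}(s)$ is the supremum of its acceptance probability when $|\theta_{0,1}|\ge s$.

### 3.2. High-Dimensional Performance Evaluation

**Lemma 1** (The Exponent). *The function $\alpha$ is continuous on $\mathcal P\times(0,\infty)$ and takes values in $(0,1]$. It equals $1$ if and only if $J_{H,\zeta}(\sigma_e^2)\le1$.*

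**Proof.** See Appendix A.2. □

**Theorem 1** (Exact Exponent at Every Spectrum). *Under the assumptions of Section 2, let $\psi$ be any of the targets in (3), and let $\widehat\psi$ be its continuation estimator.*

*(i) Along every admissible sequence with $H_{\mathbf C}\to H$,*
$$\mathbb E(\widehat\psi-\psi)^2\le n^{-\alpha(H)+o(1)}.$$
*If $J_H(\sigma_e^2)<1$, the error is $O(1/n)$.*

*(ii) For every nonempty open $\mathcal U\subset\mathcal P$,*
$$\mathsf R_n(\psi,\mathcal U)=n^{-\alpha(\mathcal U)+o(1)},$$
*and $\widehat\psi$ attains this rate.*

**Proof.** See Appendices A.3 and A.4. □

**Remark 1** (Local Optimality). As $\mathcal U$ shrinks to $H$, Lemma 1 gives $\alpha(\mathcal U)\to\alpha(H)$. A neighborhood of $H$ allows a small fraction of the eigenvalues to lie anywhere in $\mathcal I$.

**Remark 2** (Known Eigenvalues). Call $H$ *regular* if it has a density on $\mathcal I$ that is bounded above and away from zero. For regular $H$ and $\zeta\ne1$, our proof gives the lower bound $n^{-\alpha(H)-o(1)}$ with the eigenvalues fixed at the quantiles of $H$. The unknown eigenvectors alone cause the slow rate.

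**Theorem 2** (False Alarm and Misdetection). *Under the same assumptions, let $\alpha(\mathcal U)<1$ and $0<\delta<\alpha(\mathcal U)/2$.*

*(i) For $s_n=n^{-\alpha(\mathcal U)/2+\delta}$, there are tests with $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}(s_n)\to0$.*

*(ii) For $s_n=n^{-\alpha(\mathcal U)/2-\delta}$, all tests satisfy $\liminf\,[\mathsf P_{\rm FA}+\mathsf P_{\rm MD}(s_n)]\ge1$. This remains true under the box constraint $|\theta_{0,j}|\le p^{-1/2}$ for all $j\ge2$.*

**Proof.** For (i), reject when the estimate of $\theta_{0,1}$ exceeds $s_n/2$ in absolute value, and apply Theorem 1 with Markov's inequality. Part (ii) is proved in Appendix A.4. □

In the scaling of [1], a coefficient can thus be polynomially large in $n$, with all others in $[-1,1]$, and still be indistinguishable from zero.

## 4. Spectra with Closed-Form Exponents

### 4.1. A White Bulk

Take $H=\delta_c$. This covers white features with $o(p)$ arbitrary spikes in $\mathcal I$. The set $\{J_H>1\}$ is the disc with center $c$ and radius $\varrho=c/\sqrt\zeta$. Let $\kappa=1-\sigma_e^2/a$ be the smallest allowed ratio of clean to total feature variance.

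**Corollary 1.** *If $c-\varrho<\sigma_e^2$ and $c+\varrho\le b$, then*
$$\alpha(\delta_c)=\frac4\pi\arctan\sqrt d,\qquad d=\frac{\varrho\,(a-\sigma_e^2)}{\varrho^2-(c-a)(c-\sigma_e^2)}.\tag{5}$$
*For $c=a$, this equals $\frac4\pi\arctan\big((\zeta\kappa^2)^{1/4}\big)$.*

**Proof.** A real Möbius map sends the disc to the unit disc, the slit $[a,c+\varrho]$ to $[0,1]$, and $\sigma_e^2$ to $-d$. A square root then gives the upper half-disc and the point $i\sqrt d$. The harmonic measure of the semicircle at $x$ is $\frac2\pi\arg\frac{1+x}{1-x}$. □

### 4.2. A Spread Spectrum

**Corollary 2.** *Let $dH\propto c^{-2}\sqrt{(b-c)(c-a)}\,dc$, the inverse Marchenko–Pastur law on $\mathcal I$. With $\chi=(b-\sigma_e^2)/(a-\sigma_e^2)$,*
$$\alpha(H)=\min\left\{1,\ \frac{2\log\frac{\sqrt\chi+1}{\sqrt\chi-1}}{\log\Big(1+\frac{4\sqrt{ab}}{\zeta(\sqrt b-\sqrt a)^2}\Big)}\right\}.$$

**Proof.** Write $\omega=\frac{a+b}2+\frac{b-a}4(W+W^{-1})$ with $|W|>1$. The measure $c^2dH$ is semicircular, so its Cauchy transform is a real multiple of $1/W$. Taking imaginary parts and using $J_H(0)=1/\zeta$ gives
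$$J_H(\omega)=\frac{|W(0)|^2-1}{\zeta\,(|W(\omega)|^2-1)}.$$
Hence (1) is an exit probability from an annulus, computed from the harmonic function $\log|W|$. Finally, for $x<a$ we have $|W(x)|=\frac{\sqrt{b-x}+\sqrt{a-x}}{\sqrt{b-x}-\sqrt{a-x}}$. □

For example, take $\sigma_e^2=1$ and $[a,b]=[2,5]$. The exponent is about $0.67$ at $\zeta=0.75$ and $0.84$ at $\zeta=1.5$. It reaches $1$ only at $\zeta\approx2.34$.

## 5. Least Favorable Spectra

Taking $\mathcal U=\mathcal P$ gives the worst-case exponent $\alpha_\star=\min_H\alpha(H)>0$. Since $\max_HJ_H(\sigma_e^2)=1/(\zeta\kappa^2)$, we have $\alpha_\star<1$ exactly when $\zeta\kappa^2<1$.

For $\zeta\le1$, the discs $\{|\omega-c|\le c/\sqrt\zeta\}$ increase with $c$. The disc at $c=b$ therefore contains every set $\{J_H\ge1\}$, and $\alpha_\star=\alpha(\delta_b)$. Feature noise creates slow rates for $\zeta>1$ as well, and there the picture changes.

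**Proposition 1** (White Spectra Are Not the Hardest). *If $1<\zeta<\kappa^{-2}$ and $b\ge\sigma_e^2\frac{\sqrt\zeta+1}{\sqrt\zeta-1}$, then*
$$\alpha_\star<\min_{c\in\mathcal I}\alpha(\delta_c).$$

**Proof.** Let $c$ attain the minimum. Since $\alpha_\star<1$, we may assume $\alpha(\delta_c)<1$, that is, $c-\varrho<\sigma_e^2$. Then $c'=c+\varrho$ lies in $(a,b)$. Put $H_t=(1-t)\delta_c+t\delta_{c'}$ for small $t>0$.

We have $J_{H_t}\ge1$ on the closed disc $D_t$ with center $c$ and radius $\varrho\sqrt{1-t}$. On the disc $D'$ with center $c'$ and radius $\ell$,
$$J_{H_t}\ge1-t-\frac{2\ell}\varrho+\frac{t\,c'^2}{\zeta\ell^2}.$$
This exceeds $1$ if $\ell$ is a sufficiently small fixed multiple of $t^{1/3}$.

By (5), the motion reaches $\partial D_t$ before $\mathcal I$ with probability $\alpha(\delta_c)+O(t)$. The circle meets $\mathcal I$ at a right angle, within $O(t)$ of $c'$. The conformal map of Corollary 1 therefore shows that this exit occurs within $\ell/2$ of $c'$ with probability $\gtrsim\ell^2$. From there, the motion hits $\mathcal I$ before leaving $D'$ with probability $\gtrsim1$, because a diameter of $D'$ lies in $\mathcal I$. These constants do not depend on $t$.

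Such paths do not contribute to (1). Thus $\alpha(H_t)\le\alpha(\delta_c)+O(t)-k_0t^{2/3}$ for some $k_0>0$, which is less than $\alpha(\delta_c)$ for small $t$. □

By Theorem 1(i), in this range no lower bound built from a multiple of the identity plus a perturbation of rank $o(p)$ can have the correct exponent.

## 6. Conclusions

For well-conditioned Gaussian designs with known feature noise, one harmonic measure governs the estimation of a coefficient, the signal energy and the noise variance at every spectrum. The rates are exact up to factors $n^{o(1)}$, which we have not determined. We also have no closed form for the least favorable spectrum in the range of Proposition 1.

## Appendix A. Proof of the Main Results

### A.1. Main Analysis Framework

#### A.1.1. The Marchenko–Pastur Map

Write $H_n=H_{\mathbf C}$ and $J_n=J_{H_n,\zeta_n}$, and define
$$z_n(\omega)=\omega\Big(1-\frac1{\zeta_n}\int\frac{c\,dH_n}{c-\omega}\Big)=\omega\,(1-J_n(\omega))+\frac{|\omega|^2}{\zeta_n}\int\frac{c\,dH_n}{|c-\omega|^2}.\tag{A1}$$
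In particular, $\operatorname{Im}z_n(\omega)=(1-J_n(\omega))\operatorname{Im}\omega$. For each $z\in\mathbb C^+$, the equation $z_n(\omega)=z$ has exactly one solution $\omega_n(z)\in\mathbb C^+$. Moreover, $-1/\omega_n$ is the Cauchy transform of a probability measure $\mu_n$ on $[0,\infty)$ with uniformly bounded support [16,20].

#### A.1.2. Eigenvector Overlaps

Suppose $H_n\to H$ with $H$ regular, and $\zeta\ne1$. Let $r=\min(n,p)$, and let $s_1\ge\dots\ge s_r$ be the nonzero eigenvalues of $\mathbf S$, with unit eigenvectors $\mathbf u_i$. Define $E_i$ by $\mu_n([E_i,\infty))=(i-\frac12)/n$, and put
$$\omega^{(i)}=\omega_n(E_i+i0)\in\mathbb C^+,\qquad t_i=n^{-1/12}\min(i,r+1-i)^{-1/6}.$$
By (A1), $J_n(\omega^{(i)})=1$. For $r<i\le\max(n,p)$, put $t_i=n^{-1/4}$. Then $t_i\ge n^{-1/4}$ for all $i$, and $\sum_it_i^4\lesssim1$.

**Theorem A1** ([15, Corollary 2.3] and [16, Theorem 3.12]). *In this setting, let $\mathbf P$ be deterministic with $\|\mathbf P\|\lesssim1$, and fix $\eta>0$. With probability tending to one, for all $i,j\le r$,*
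$$\Big|\mathbf u_i^\top\mathbf P\mathbf u_j-\mathbf 1_{\{i=j\}}\frac{|\omega^{(i)}|^2}{nE_i}\operatorname{tr}\big(\mathbf P\mathbf C\,|\mathbf C-\omega^{(i)}|^{-2}\big)\Big|\le n^{\eta/2}t_it_j,\qquad|s_i-E_i|\le n^{-2/3+\eta/2}.$$

The cited results require regular edges and a regular bulk. These conditions hold here; see [16, Example 2.9]. Indeed, $J_H=\infty$ on $\mathcal I$, so $J_n\ge2$ on a fixed neighborhood of $\mathcal I$ for large $n$. The curve $\{J_n=1\}$ thus meets the real axis at only two points. They stay away from $\mathcal I$, and also from $0$ because $J_n(0)=1/\zeta_n$. By (A1), $\mu_n$ has one bulk component, bounded away from zero. Its density $\operatorname{Im}\omega_n/(\pi|\omega_n|^2)$ is small only near the two edges.

#### A.1.3. Random Signs

The next lemma says that a covariance perturbation with small entries is hidden by random signs, even when its Frobenius norm is large.

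**Lemma A1.** *Let $N\to\infty$. Partition $\{1,\dots,N\}$ into blocks of size at most two, and let $k(i)$ be the block of $i$. Let $\boldsymbol\Delta$ be symmetric and satisfy, for a fixed $\eta>0$,*
$$\|\boldsymbol\Delta\|\le N^{-\eta},\qquad|\Delta_{ij}|\le x_{k(i)}x_{k(j)},\qquad V:=\sum_kx_k^4\to0.$$
*Let $\mathbf D$ be diagonal with $D_{ii}=d_{k(i)}$, where the $d_k$ are independent uniform signs. If $\mathbf w\sim\mathsf N(\mathbf 0,\mathbf I+\boldsymbol\Delta)$ is independent of $\mathbf D$, then $\mathrm{TV}(\mathbf D\mathbf w,\mathsf N(\mathbf 0,\mathbf I))\to0$.*

**Proof.** A Gaussian integral, Cauchy–Schwarz, and the symmetry $\mathbf D\mapsto-\mathbf D$ give
$$1+\chi^2=\mathbb E\det\big(\mathbf I-(\boldsymbol\Delta\mathbf D)^2\big)^{-1/2}\le\mathbb Ee^F,\qquad F=-\log\det(\mathbf I-\boldsymbol\Delta\mathbf D).$$
Define the symmetric matrix $\mathbf A=(\mathbf I-\boldsymbol\Delta\mathbf D)^{-1}\boldsymbol\Delta$. For large $N$, $\|\mathbf A\|\le2N^{-\eta}\le1/4$. Let $\mathbf B$ be its block-diagonal part, and put $G=\|\mathbf B\|_F^2$.

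*Means.* Expand $F=\sum_{m\ge1}\operatorname{tr}(\boldsymbol\Delta\mathbf D)^m/m$ and $\mathbf A=\sum_{m\ge0}\boldsymbol\Delta(\mathbf D\boldsymbol\Delta)^m$. The terms with $m>2/\eta$ contribute $o(1)$ to $F$ and to $\|\mathbf B\|_F$, uniformly in $\mathbf D$. Every monomial in the signs has mean $0$ or $1$. With $Y=2\sum_kx_k^2d_k$, termwise comparison therefore gives
$$|\mathbb E\operatorname{tr}(\boldsymbol\Delta\mathbf D)^m|\le\mathbb EY^m,\qquad\mathbb E\big[\boldsymbol\Delta(\mathbf D\boldsymbol\Delta)^m\big]_{ij}^2\le x_{k(i)}^2x_{k(j)}^2\,\mathbb EY^{2m}.$$
Khintchine's inequality gives $\mathbb E|Y|^m\lesssim V^{m/2}$ for fixed $m$. Hence $\mathbb EF\to0$ and $\mathbb EG\to0$.

*Increments.* A superscript $k$ denotes reversal of $d_k$. The determinant identity for a block update gives $F-F^k=\log\det(\mathbf I+2d_k\mathbf A_{kk})$. Thus, for an absolute constant $K_1$,
$$\sum_k(F-F^k)^2\le K_1G.$$
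The resolvent identity gives $\mathbf A^k=\mathbf A+\mathbf A\mathbf R_k\mathbf A$, where $\mathbf R_k$ is supported on block $k$ and $\|\mathbf R_k\|\le4$. By convexity, $G-G^k\le-2\operatorname{tr}(\mathbf R_k\mathbf A\mathbf B\mathbf A)$. Consequently,
$$\sum_k(G-G^k)_+^2\le128\,\|\mathbf A\mathbf B\mathbf A\|_F^2\lesssim N^{-4\eta}G.$$

*Exponential moments.* The exponential Efron–Stein inequality [19, Theorem 2] implies, for every function $Z$ of independent uniform signs,
$$\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\exp\Big(\sum_k(Z-Z^k)_+^2\Big).$$
For $Z=K_1G$ and large $N$, the right side is at most $\mathbb Ee^{Z/2}\le(\mathbb Ee^Z)^{1/2}$. So $\mathbb Ee^{K_1G}\le e^{2K_1\mathbb EG}\to1$. Taking $Z=F$ now gives $\mathbb Ee^F\le e^{\mathbb EF}\,\mathbb Ee^{K_1G}\to1$. Hence $\chi^2\to0$. □

### A.2. Properties of the Exponent: Proof of Lemma 1

Truncating the integrand shows that $J$ is jointly lower semicontinuous in $(H,\zeta,\omega)$. It is jointly continuous for $\omega\notin\mathcal I$. It decreases strictly in $|\operatorname{Im}\omega|$, and $\nabla J\ne0$ off $\mathcal I$.

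Let $\mathcal A$ be the event in (1), and let $\mathcal A'=\{J(B_t)\le1\text{ for some }t\le T\}$. We claim that $\mathbb P(\mathcal A'\setminus\mathcal A)=0$.

Consider the first visit to the closed set $\{J\le1\}$. If it occurs before $T$, then the strong Markov property and $\nabla J\ne0$ show that the motion enters $\{J<1\}$ immediately.

Suppose instead that it occurs at $T$. Almost surely $B_T\in(a,b)$, so $T$ ends an excursion of $\operatorname{Im}B$ from zero. There are countably many such endpoints, and $\operatorname{Re}B$ is independent of them. Hence there are almost surely times $t\uparrow T$ with $\operatorname{Re}B_t=\operatorname{Re}B_T$ and $\operatorname{Im}B_t\ne0$. At these times, $J(B_t)<J(B_T)\le1$. This proves the claim.

Now let $(H_n,\zeta_n)\to(H,\zeta)$, with corresponding events $\mathcal A_n$. On $\mathcal A$, continuity shows that $\mathcal A_n$ eventually holds. Off $\mathcal A'$, lower semicontinuity on the compact path shows that it eventually fails. So $\alpha$ is continuous.

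Since $J<1$ outside a bounded set, $\alpha>0$. If $J(\sigma_e^2)\le1$, then $\mathcal A'$ is certain and $\alpha=1$. Otherwise $J>1$ on a neighborhood of $[\sigma_e^2,a]$. The motion stays there until time $T$ with positive probability, so $\alpha<1$. □

### A.3. The Upper Bound

The following estimate is of a standard type; compare [21].

**Lemma A2.** *There is an absolute constant $K$ such that, uniformly over admissible triples and $z\in\mathbb C^+$,*
$$\mathbb E|\widehat\omega(z)-\omega_n(z)|^2+\sum_{l=1}^2\mathbb E|\widehat g_l(z)-g_l(\omega_n(z))|^2\lesssim n^{-1}\phi(z)^{-K}.$$

**Proof.** Write $O_*(x)$ for a quantity whose $L^q$ norm, for each fixed $q$, is $\lesssim x$ times an absolute power of $1/\phi(z)$. Note that $1/\phi(z)\ge\max(1,|z|,1/\operatorname{Im}z)$.

Let $\mathbf Q=(\mathbf S-z)^{-1}$. Both $\|\mathbf Q\|$ and $\|\mathbf Q\widehat{\mathbf X}^\top\|/\sqrt n$ are deterministically $O_*(1)$. By Gaussian concentration, $\widehat m$ and every bilinear form of $\mathbf Q$ in fixed bounded vectors lie within $O_*(n^{-1/2})$ of their means.

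Put $m_0=\mathbb E\widehat m$ and $\omega_0=-1/m_0$. Since $\operatorname{Im}\widehat m\ge\operatorname{Im}z/(\|\mathbf S\|+|z|)^2$, both $\widehat\omega$ and $\omega_0$ are $O_*(1)$. Hence $\widehat\omega-\omega_0=O_*(n^{-1/2})$. In the same way, $\omega_n$ and its derivative are $O_*(1)$. Each of $\widehat\omega,\omega_0,\omega_n$ is minus the reciprocal Cauchy transform of a probability measure, so its imaginary part is at least $\operatorname{Im}z$.

Gaussian integration by parts gives
$$\mathbf I+z\,\mathbb E\mathbf Q=\mathbb E[\mathbf S\mathbf Q]=\mathbf C\,\mathbb E\big[-z\widehat m\,\mathbf Q-n^{-1}\mathbf Q\mathbf S\mathbf Q\big].$$
Since $\operatorname{Im}(zm_0)\ge0$, we have $|z(1+m_0c)|\ge\operatorname{Im}z$ for $c>0$. Solving for $\mathbb E\mathbf Q$ yields, in operator norm,
$$\mathbb E[\mathbf S\mathbf Q]=\mathbf C(\mathbf C-\omega_0)^{-1}+O_*(n^{-1/2}).$$
Taking traces and using $n^{-1}\operatorname{tr}\mathbf S\mathbf Q=1+z\widehat m$ gives $z_n(\omega_0)=z+O_*(n^{-1/2})$.

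If this last error is below $\operatorname{Im}z/2$, uniqueness gives $\omega_0=\omega_n(z_n(\omega_0))=\omega_n(z)+O_*(n^{-1/2})$. Otherwise $1=O_*(n^{-1/2})$, and the same conclusion is immediate.

Finally, condition on $\widehat{\mathbf X}$ in (2) to obtain
$$\widehat g_1=\mathbf e_1^\top\mathbf S\mathbf Q\boldsymbol\beta+O_*(n^{-1/2}),\qquad\frac{\mathbf y^\top(\widetilde{\mathbf S}-z)^{-1}\mathbf y}n=\boldsymbol\beta^\top\mathbf S\mathbf Q\boldsymbol\beta+\tau^2\widehat m+O_*(n^{-1/2}).$$
The lemma follows from $\mathbf C\boldsymbol\beta=\boldsymbol\Sigma\boldsymbol\theta_0$, from $\|\mathbf y\|^2/n=\mathbb Ey_1^2+O_*(n^{-1/2})$, and from the identity
$$\omega\,\boldsymbol\beta^\top\mathbf C(\mathbf C-\omega)^{-1}\boldsymbol\beta-\tau^2=g_2(\omega)-\mathbb Ey_1^2.\qquad\square$$

**Proof of Theorem 1(i).** Take $K_0=K+7$, and put
$$e=\widetilde g_l-g_l,\qquad\Xi^2=\int_{\mathbb C^+}|e(\omega_n(z))|^2\phi(z)^{K_0}\,dA(z).$$
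Uniformly over $g\in\mathcal G$, we have $|g(\widehat\omega)-g(\omega_n)|\lesssim\phi^{-2}|\widehat\omega-\omega_n|$. Also, $\phi^3$ is integrable. The minimizing property in (4), the triangle inequality and Lemma A2 therefore give $\mathbb E\Xi^2\lesssim1/n$.

If $\omega\in\mathbb C^+$ and $J_n(\omega)<1$, then $z=z_n(\omega)$ lies in $\mathbb C^+$ and $\omega=\omega_n(z)$. By (A1) and Cauchy–Schwarz, $|z|\le|\omega|(1+\zeta_n^{-1/2})$. Apply the mean-value inequality to $e\circ\omega_n$ on the disc of radius $\operatorname{Im}z/2$ about $z$, and use conjugate symmetry. For each fixed $\delta>0$, this gives
$$|e(\omega)|\lesssim\Xi\,|\operatorname{Im}\omega|^{-K_0}\quad\text{whenever }|\omega|\le1/\delta\text{ and }J_n(\omega)\le1-\delta.\tag{A2}$$

Let $F_\delta=\{|\omega|\le1/\delta,\ |\operatorname{Im}\omega|\ge\delta,\ J_H(\omega)\le1-\delta\}$. Since $J_n\to J_H$ locally uniformly off $\mathcal I$, (A2) and Cauchy's estimate give $|e|+|e'|\lesssim\Xi$ on $F_\delta$ for large $n$. Moreover, $|e|+|e'|\lesssim1$ at distance at least $\delta/2$ from $\mathcal I$.

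Let $\alpha_\delta$ be the probability that $B$ hits $F_\delta$ before coming within $\delta/2$ of $\mathcal I$. Then $\alpha_\delta\uparrow\alpha(H)$ as $\delta\downarrow0$. Optional stopping for the subharmonic functions $\log|e|$ and $\log|e'|$ gives
$$|e(\sigma_e^2)|+|e'(\sigma_e^2)|\lesssim\Xi^{\alpha_\delta}.$$
By Jensen's inequality, the second moment is $\lesssim n^{-\alpha_\delta}$. Letting $\delta\downarrow0$ proves the first assertion.

If $J_H(\sigma_e^2)<1$, then (A2) holds on a small circle about $\sigma_e^2$. The function $\log|\operatorname{Im}\omega|$ is integrable on that circle. The Poisson inequality for $\log|e|$ therefore gives $|e|\lesssim\Xi$ on the disc of half the radius. Together with Cauchy's estimate, this proves the $O(1/n)$ bound. □

The upper bound in Theorem 1(ii) follows by passing to subsequences. Every limit $H$ of spectra in $\mathcal U$ satisfies $\alpha(H)\ge\alpha(\mathcal U)$, by Lemma 1.

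### A.4. The Lower Bound

#### A.4.1. Reductions

Fix any $\boldsymbol\Sigma$ with $H_{\mathbf C}\in\mathcal U$. Compare the parameters $\boldsymbol\theta_0=x\mathbf e_1$, $\sigma_\epsilon^2=x$ at $x=\frac12$ and $x=\frac12+n^{-1/2}$. Their Kullback–Leibler divergence is $O(1)$, so $\mathsf R_n\gtrsim1/n$ for each target. This settles the case $\alpha(\mathcal U)=1$.

Now suppose $\alpha(\mathcal U)<1$. Regular measures are dense in $\mathcal P$. By Lemma 1, we can choose a regular $H\in\mathcal U$ with $\alpha:=\alpha(H)<1$ arbitrarily close to $\alpha(\mathcal U)$. If $\zeta=1$, give the statistician a small fixed proportion of extra samples. This can only help, and it changes $\alpha$ arbitrarily little. We may thus assume $\zeta\ne1$.

Fix $0<\eta<(1-\alpha)/2$ and put $\rho=n^{-\eta}$. Split $\mathcal I$ into intervals $\mathcal I_1,\dots,\mathcal I_p$ of $H$-mass $1/p$. Each has length $O(1/p)$. Choose $c_j\in\mathcal I_j$ and put $\mathbf C_0=\operatorname{diag}(c_j)$, so that $H_{\mathbf C_0}\in\mathcal U$ for large $n$.

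For each target, we construct two priors on $(\mathbf C,\boldsymbol\beta,\tau)$ in (2), with $\mathbf C$ orthogonally similar to $\mathbf C_0$. They have two properties:

- The two marginal laws of the data are at TV distance $o(1)$.
- With probability $1-o(1)$, the parameters are admissible and the target falls in one of two deterministic sets, one for each prior, at distance $\gtrsim n^{-\alpha/2-3\eta}$.

Conditioning the priors on these events changes the laws by $o(1)$. Le Cam's argument then gives $\mathsf R_n\gtrsim n^{-\alpha-6\eta}$, which proves Theorem 1(ii).

#### A.4.2. An Almost Invisible Perturbation

Let $\Omega=\{J_H>1\}$. This is a bounded open set containing $\mathcal I$ and $\sigma_e^2$. It meets the real axis in an interval, and its vertical sections are symmetric intervals. So it is simply connected.

**Lemma A3.** *There are uniformly bounded real numbers $q_j$ and a fixed neighborhood $\mathcal V$ of $\mathbb C\setminus\Omega$ such that $g(\omega)=p^{-1}\sum_jq_j/(c_j-\omega)$ satisfies*
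$$|g(\sigma_e^2)|\gtrsim n^{-\alpha/2},\qquad|g'(\sigma_e^2)|\gtrsim n^{-\alpha/2},\tag{A3}$$
$$|g(\omega)|+\Big|\frac1p\sum_j\frac{q_j}{|c_j-\omega|^2}\Big|\lesssim n^{-1/2+\eta/4},\qquad\omega\in\mathcal V.\tag{A4}$$

**Proof.** Let $\Phi$ map $\Omega\setminus\mathcal I$ conformally onto $\{1<|x|<R\}$, with $\mathcal I$ corresponding to the inner circle and $\Phi(\sigma_e^2)>0$. By uniqueness, $\Phi$ commutes with conjugation. Since $\log|\Phi|/\log R$ is the harmonic measure of $\partial\Omega$, Appendix A.2 gives $\Phi(\sigma_e^2)=R^\alpha$.

Set $f=\Phi^{-k}$ with $k=\lceil\log n/(2\log R)\rceil$. Then $|f|\le1$, and both $|f(\sigma_e^2)|$ and $|f'(\sigma_e^2)|$ are $\gtrsim n^{-\alpha/2}$. The curve $\Gamma=\{|\Phi|=R^{1-\eta/2}\}$ encloses $\mathcal I$ and $\sigma_e^2$. On it, $|f|\le n^{-1/2+\eta/4}=o(n^{-\alpha/2})$.

Define $d\nu=\pi^{-1}\operatorname{Im}f(c+i0)\,dc$ on $\mathcal I$. For $\omega\notin\mathcal I\cup\Gamma$, Cauchy's formula gives
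$$\int\frac{d\nu(c)}{c-\omega}=f(\omega)\,\mathbf 1_{\{\omega\text{ inside }\Gamma\}}-\frac1{2\pi i}\oint_\Gamma\frac{f(x)}{x-\omega}\,dx.$$
This proves the analogue of (A3) for $\nu$.

Let $\mathcal V$ be the exterior of the curve $\{|\Phi|=R^{1-\eta/4}\}$. It is symmetric under conjugation and lies at positive distance from $\Gamma$. The displayed formula and its divided difference between $\omega$ and $\bar\omega$ prove the analogue of (A4).

Finally, take $q_j=p\,\nu(\mathcal I_j)$, which is bounded. This discretization changes each of the estimated quantities by $O(1/p)$. □

We apply Theorem A1 with $\mathbf C=\mathbf C_0$. The points $\omega^{(i)}$ are bounded, and by lower semicontinuity their limit points lie outside $\Omega$. Thus all of them belong to $\mathcal V$ for large $n$.

Let $\mathbf X_0$ have i.i.d. $\mathsf N(\mathbf 0,\mathbf C_0)$ rows. Complete its right singular vectors to an orthogonal matrix $\mathbf U$, using a uniformly random basis of the kernel. By left orthogonal invariance, we may write
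$$\mathbf X_0=\mathbf L_r\operatorname{diag}(\sqrt{ns_i})\,\mathbf U_r^\top.$$
Here $\mathbf L$ is an $n\times n$ Haar orthogonal matrix independent of $(s,\mathbf U)$, and the subscript $r$ selects the first $r$ columns. The prior variables below are independent of $(\mathbf L,s,\mathbf U)$. The two priors are indexed by $\lambda\in\{0,\rho\}$.

#### A.4.3. One Coefficient, and Proof of Theorem 2(ii)

Put $\mathbf P=\operatorname{diag}(q_j/c_j)$. Let $\mathbf v,\mathbf h\in\mathbb R^p$ be jointly Gaussian, each standard, with $\mathbb E\mathbf v\mathbf h^\top=\lambda\mathbf P$. Given them, let $\mathbf O$ be uniform among the orthogonal matrices with $\mathbf O\mathbf v=\|\mathbf v\|\mathbf e_1$. Set
$$\mathbf C=\mathbf O\mathbf C_0\mathbf O^\top,\qquad\boldsymbol\beta=\frac\rho{\sqrt p}\mathbf O\mathbf h,\qquad\tau^2=\frac12,\qquad\widehat{\mathbf X}=\mathbf X_0\mathbf O^\top.\tag{A5}$$

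*Separation.* By (2), $\|\boldsymbol\theta_0\|=O_P(\rho)$ and $\sigma_\epsilon^2=\frac12+o_P(1)$. The parameters are therefore admissible with high probability. Moreover,
$$\theta_{0,1}=\frac\rho{\|\mathbf v\|\sqrt p}\sum_j\frac{c_jv_jh_j}{c_j-\sigma_e^2}=(1+o_P(1))\,\rho\big(\lambda g(\sigma_e^2)+O_P(n^{-1/2})\big).$$
For $\lambda=\rho$, (A3) and the choice of $\eta$ give $|\theta_{0,1}|\gtrsim n^{-\alpha/2-2\eta}$ with high probability. For $\lambda=0$, we have $\theta_{0,1}=O_P(\rho n^{-1/2})$.

*Indistinguishability.* Let $\mathbf w=(\mathbf w_1,\mathbf w_2)=(\mathbf U^\top\mathbf v,\mathbf U_r^\top\mathbf h)$ and $\mathbf V=\mathbf O\mathbf U$. The data are
$$\widehat{\mathbf X}=\mathbf L_r\operatorname{diag}(\sqrt{ns_i})\,\mathbf V_r^\top,\qquad\mathbf y=\rho\,\mathbf L_r\operatorname{diag}(\sqrt{\zeta_ns_i})\,\mathbf w_2+\tau\boldsymbol\xi.$$
Given $(s,\mathbf U,\mathbf w)$, the matrix $\mathbf V$ is uniform subject to $\mathbf V\mathbf w_1=\|\mathbf w_1\|\mathbf e_1$. The conditional law of the data thus depends only on $(s,\mathbf w)$, and in the same way under both priors.

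This law does not change when we reverse the sign of $w_{1,i}$ and, if $i\le r$, of $w_{2,i}$. The change is absorbed by column $i$ of $\mathbf V$ and of $\mathbf L_r$. We may therefore replace $\mathbf w$ by $\mathbf D\mathbf w$, with one block for each $i$.

Given $(s,\mathbf U)$, the covariance of $\mathbf w$ is $\mathbf I+\boldsymbol\Delta$. The only nonzero entries of $\boldsymbol\Delta$ are the cross-covariances $\lambda\mathbf u_i^\top\mathbf P\mathbf u_j$, for $i\le p$ and $j\le r$. With probability $1-o(1)$, they satisfy
$$|\mathbf u_i^\top\mathbf P\mathbf u_j|\lesssim n^{\eta/2}t_it_j.$$
For $i\le r$, this follows from Theorem A1, because its diagonal term is a bounded multiple of the sum in (A4). For $i>r$, it follows from concentration on the unit sphere of the kernel, whose dimension is proportional to $n$.

Lemma A1 now applies, with $\eta/2$ in place of $\eta$ and with $x_i$ a constant multiple of $n^{-\eta/4}t_i$. Averaging over $(s,\mathbf U)$ shows that the two laws of the data are at TV distance $o(1)$.

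*Exact null and box constraint.* Under $\lambda=0$, replace $\theta_{0,1}$ by zero and keep $\mathbf C$ and $\tau$ fixed. This changes $\boldsymbol\beta$ by $O_P(\rho n^{-1/2})$. The conditional Kullback–Leibler divergence is $O_P(\rho^2)$, so the law of the data changes by $o(1)$ in TV.

Under either prior, $(\theta_{0,2},\dots,\theta_{0,p})$ has a uniform direction and norm $O_P(\rho)$. Its largest entry is $O_P(\rho\sqrt{\log p/p})=o_P(p^{-1/2})$. Taking $\alpha-\alpha(\mathcal U)$ and $\eta$ small proves Theorem 2(ii). □

#### A.4.4. Signal Energy and Noise Variance

Now put $\mathbf P=\operatorname{diag}(q_j/c_j^2)$. Draw $\mathbf h\sim\mathsf N(\mathbf 0,\mathbf I+\lambda\mathbf P)$ and an independent Haar matrix $\mathbf O$. Use (A5), but with
$$\tau^2=\tfrac12-\rho^2\lambda g(0).$$
The parameters are again admissible with high probability.

*Separation.* By (2),
$$\|\boldsymbol\theta_0\|^2=\frac{\rho^2}p\sum_j\frac{c_j^2h_j^2}{(c_j-\sigma_e^2)^2},\qquad\sigma_\epsilon^2=\tau^2-\frac{\rho^2\sigma_e^2}p\sum_j\frac{c_jh_j^2}{c_j-\sigma_e^2}.$$
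Both fluctuate by $O_P(\rho^2n^{-1/2})$. Between the two priors, their means move by $\rho^3g'(\sigma_e^2)$ and $-\rho^3g(\sigma_e^2)$, respectively. The second computation uses $\frac{\sigma_e^2}{c(c-\sigma_e^2)}=\frac1{c-\sigma_e^2}-\frac1c$. By (A3), both shifts have size $\gtrsim n^{-\alpha/2-3\eta}$ and dominate the fluctuations.

*Indistinguishability.* Put $\mathbf w=\mathbf L^\top\mathbf y$. The matrices $\mathbf L$ and $\mathbf V=\mathbf O\mathbf U$ are independent Haar matrices, independent of $(s,\mathbf U,\mathbf w)$. As before, the conditional law of the data depends only on $(s,\mathbf w)$ and is invariant under sign changes of the entries of $\mathbf w$.

Set $s_i=0$ for $r<i\le n$. Given $(s,\mathbf U)$, the vector $\mathbf w$ is centered Gaussian with covariance $\boldsymbol\Lambda+\rho^2\lambda\mathbf M$, where
$$\boldsymbol\Lambda=\operatorname{diag}\big(\tfrac12+\rho^2\zeta_ns_i\big),\qquad M_{ij}=\zeta_n\sqrt{s_is_j}\,\mathbf u_i^\top\mathbf P\mathbf u_j-\mathbf 1_{\{i=j\}}\,g(0).$$
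The first term of $M_{ij}$ is read as zero if either index exceeds $r$.

On the event of Theorem A1, $\|\mathbf M\|\lesssim1$. We claim that also $|M_{ij}|\lesssim n^{\eta/2}t_it_j$. Off the diagonal this is immediate. For $i=j\le r$, use the identity
$$\frac{|\omega|^2}{c\,|c-\omega|^2}=\frac1c+\frac{\operatorname{Re}\omega}{|c-\omega|^2}-\operatorname{Re}\frac1{c-\omega}.$$
Together with Theorem A1 and (A4), it gives
$$\zeta_ns_i\,\mathbf u_i^\top\mathbf P\mathbf u_i=\frac1p\sum_j\frac{q_j\,|\omega^{(i)}|^2}{c_j\,|c_j-\omega^{(i)}|^2}+O(n^{\eta/2}t_i^2)=g(0)+O(n^{\eta/2}t_i^2).$$
Indices $i>r$ occur only when $\zeta>1$. In that case $J_H(0)=1/\zeta<1$, so $0\in\mathcal V$ and (A4) bounds $g(0)$ itself. This proves the claim.

Apply Lemma A1 to $\boldsymbol\Lambda^{-1/2}\mathbf w$, with blocks of size one, and average over $(s,\mathbf U)$. The two laws of the data are at TV distance $o(1)$. This completes the proof of Theorem 1. □
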